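# Minimax function-on-scalar regression when the predictors warp time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric function-on-scalar regression in which the predictors change the timing of the features of the response curve as well as their size. A rough feature that moves with the predictors makes the regression function rough in every coordinate, so guarantees based on anisotropic smoothness suffer the full curse of dimensionality. We determine the minimax rate for this problem up to a logarithmic factor. The warp is nonparametric, the curves may have spikes and jumps, and they may be recorded on grids. The rate depends on the regularity of the error process. It can be polynomially faster than the rates for compositions and for discontinuities known from scalar regression. It is attained by an adaptive polynomial-time estimator that never estimates the warp. We also show that linear estimators, and estimators that treat each time point separately, can be polynomially slower.

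## 1. Introduction

Many experiments record one curve per subject, together with several scalar characteristics of that subject. Function-on-scalar (FOS) regression relates the two through the model

$$Y(t)=f^\circ(X,t)+\xi(t),\qquad X\in[0,1]^d,\quad t\in[0,1].$$

Takeshita and Terada (2025) fit $f^\circ$ by a deep network with input $(X,t)$. Building on Suzuki and Nitanda (2021), they obtain a rate over anisotropic Besov classes that is fast when $f^\circ$ is rough along only a few axes. Their application concerns ground reaction forces, which change abruptly when an athlete lands.

This application raises a question that smoothness along axes cannot answer. The time of a landing peak may itself depend on the athlete. Suppose that $f^\circ(x,t)=g(t-h(x))$, where $g$ has smoothness $b\le1$. Even for linear $h$, the function $f^\circ$ may have smoothness only $b$ along all $d+1$ axes. The anisotropic guarantee then reduces to $n^{-2b/(2b+d+1)}$. How much of this loss is unavoidable?

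Variation in timing, or phase variation, is a central subject of functional data analysis (Ramsay and Li, 1998; Marron et al., 2015). Gervini (2015) and Hadjipantelis et al. (2015) model amplitude and phase jointly in regression. Minimax results exist for mean curves without predictors (Cai and Yuan, 2011) and for randomly shifted curves (Bigot and Gadat, 2010). To our knowledge, none exists when amplitude and phase both depend nonparametrically on predictors.

The closest rates come from scalar regression. Let $h$ have smoothness $\alpha$ and put $a=\alpha/d$. The theory of compositions charges $n^{-2ab/(2ab+1)}$ for the unknown $h$ (Schmidt-Hieber, 2020; see also Juditsky, Lepski and Tsybakov, 2009). A jump along $t=h(x)$ costs $n^{-a/(a+1)}$ (Korostelev and Tsybakov, 1993; Imaizumi and Fukumizu, 2019).

We show that functional responses obey a different law. Let $s$ and $a$ be the smoothness per dimension of the amplitude and of the warp. Let the curves have smoothness $b$ in an $L^p$ sense, put $b_0=b-1/p\ge0$, and let the errors have regularity $r$. For fully observed curves, the minimax rate is, up to a logarithmic factor,

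$$\varepsilon_n^2=n^{-\frac{2s}{2s+1}}+n^{-\frac{2a}{2a+1}}+n^{-\frac{2ab}{1+2a(b-r)_+}}+n^{-\frac{a(1+2b_0)}{1+2a(b_0-r)_+}}.\tag{1.1}$$

A sharp feature is sensitive to errors in the warp, but it also lives at high frequencies, where a continuous error process is weak. The last two terms of (1.1) balance these effects. Berger and Holzmann (2025) found that error regularity also matters in a different problem, the estimation of derivatives of a mean curve.

Our estimator splits each curve into frequency bands and aggregates simple predictors supported on thin curved tubes. Several of its ingredients are known.

- Treating correlated noise scale by scale follows Johnstone and Silverman (1997).
- Curved strips appear in Le Pennec and Mallat (2005) and Arias-Castro, Donoho and Huo (2006).
- The aggregation uses the specialists of Freund et al. (1997), the update of Cesa-Bianchi, Mansour and Stoltz (2007), and the Winnow rule of Littlestone (1988).
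- Specialists were used to obtain local guarantees by Baby, Zhao and Wang (2021), Tosh and Hsu (2022) and Chatterjee and Goswami (2023).

We add two ingredients. One is an oracle inequality for curve-valued data in which a tube is charged for its duration and its local signal size, under arbitrary dependence within curves. The other is the fact that filtering in time preserves smoothness along the warp.

Section 2 introduces the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 discusses their scope. All proofs are in Appendix A.

**Notation.** Write $\Omega=[0,1]^d\times[0,1]$, and $D(x)=\{t:(x,t)\in D\}$ for $D\subset\Omega$. Let $[y]_A=\max\{-A,\min\{y,A\}\}$. A variable $U$ is $v$-sub-Gaussian if $Ee^{\lambda U}\le e^{\lambda^2v^2/2}$ for all real $\lambda$. The smallest such $v$ is a norm.

The $C^\beta[0,1]$ norm is the sum of the sup norms of the derivatives of order $0,\dots,\lceil\beta\rceil-1$ and the Hölder constant of the last one with exponent $\beta-\lceil\beta\rceil+1$. For a function $\phi$ on $[0,1]^d$, let $\|\phi\|_{\boldsymbol\beta}$ be the supremum of the $C^{\beta_j}$ norm of $x_j\mapsto\phi(x)$ over $j$ and the other coordinates. Constants in $\lesssim$ depend only on the fixed parameters of the model and the estimator.

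## 2. Warped FOS model and the tube estimator

The data are generated by

$$Y_i(t)=f^\circ(X_i,t)+\xi_i(t),\qquad i=1,\dots,n.$$

The pairs $(X_i,\xi_i)$ are independent, the processes $\xi_i$ are jointly measurable, and the $X_i$ share an arbitrary law $P_X$ on $[0,1]^d$. For some $r\in[0,1]$ and $\sigma>0$, we assume:

**(N)** Given $X_i$, each $\xi_i(t)$ is $\sigma$-sub-Gaussian, and each $\xi_i(t)-\xi_i(t')$ is $\sigma|t-t'|^r$-sub-Gaussian.

Brownian motion has $r=1/2$. The case $r=0$ requires no continuity.

Curve $i$ is recorded on a deterministic grid that contains $0$ and $1$ and has gaps at most $\Delta$. The grids may differ between subjects, and $\Delta=0$ means complete observation. We write $\nu=P_X\otimes dt$ and let $\|\cdot\|$ be the norm of $L^2(\nu)$.

The regression function has the form

$$f^\circ(x,\tau(x,u))=g(x,u),\qquad \tau(x,u)=\int_0^u\dot\tau(x,u')\,du',\qquad \tau(x,1)=1.\tag{2.1}$$

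Here $g$ is the template, $\tau$ is the warp, and $\dot\tau>0$ is its velocity. All are measurable and unknown. We estimate only $f^\circ$, so the representation need not be unique.

We now construct the estimator. Fix an integer $k\ge1$. Let $\bar K$ be the smallest power of two with $\bar K\ge n^{k+1}$, and put $N=n\bar K$ and $\mathbb G=N^{-1}\mathbb Z\cap[-N,N]$.

The dictionary $\mathcal D$ consists of all $e=(Q_e,H_e,P_e,w_e)$ with the following components:

- $Q_e\subset[0,1]^d$ is a closed dyadic rectangle with sides at least $1/N$;
- $H_e$ and $P_e$ are polynomials of degree at most $k$ in each variable, whose values at the $(k+1)^d$ equispaced nodes of $Q_e$ lie in $\mathbb G$;
- $w_e\in\mathbb G$ is positive.

The element $e$ predicts $P_e(x)$ on the *tube*

$$T_e=\{(x,t)\in\Omega:\ x\in Q_e,\ |t-H_e(x)|\le w_e/2\}.$$

Write $|P_e|_\infty=\sup_{Q_e}|P_e|$. Note that $\log|\mathcal D|\lesssim\log n$.

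Subjects are processed in order. A weight with region $D$, width $w$ and payoffs $\phi_i$ is updated by

$$W_{i+1}=W_i\Big(1+\frac1{2w}\int_{D(X_i)}\phi_i(t)\,dt\Big).\tag{2.2}$$

Let $\mathcal A$ be the set of powers of two in $[1/N,\log n]$, and let $\bar A$ be its largest element.

**Step 1: frequency bands.** Interpolate each curve linearly and extend it to an even, 2-periodic function $\tilde Y_i$. Fix a smooth probability density $\varphi$ supported in $[-1,1]$. Put $\varphi_K=K\varphi(K\,\cdot)$, $\psi_1=\varphi_1$, and $\psi_K=\varphi_K-\varphi_{K/2}$ for $K=2,4,\dots,\bar K$. Steps 2–4 are run separately for each $K$, on the curves

$$Z_i(t)=(\psi_K*\tilde Y_i)(\lfloor Nt\rfloor/N).$$

**Step 2: local averages.** For each $A\in\mathcal A$, give $e$ the region $D_e=T_e\cap\{|P_e|\le6A\}$, the width $w_e$ and the initial weight $W_{e,1}=1$. With $0/0=0$, define

$$m_i^A=\frac{\sum_e(W_{e,i}/w_e)\mathbf 1_{D_e}P_e}{\sum_e(W_{e,i}/w_e)\mathbf 1_{D_e}}.$$

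The payoff of $e$ is $(P_e-m_i^A)([Z_i]_{8A}-m_i^A)/(14A)^2$, evaluated at $(X_i,t)$.

**Step 3: local signal size.** For each $A\in\mathcal A$, give $e$ a second weight, with region $D_e'=T_e\cap\{|P_e|>3A\}$, width $w_e$ and initial value $V_{e,1}=1/(N|\mathcal D|)$. Put

$$G_i^A=\Big\{\sum_e(V_{e,i}/w_e)\mathbf 1_{D_e'}\ge1\Big\}.$$

All these weights receive the same payoff

$$\phi_i^A(t)=\mathbf 1\{|Z_i(t)|>4A,\ (X_i,t)\notin G_i^A\}-\mathbf 1\{|Z_i(t)|<2A,\ (X_i,t)\in G_i^A\}.$$

**Step 4: combination.** Consider a floor $A_0\in\mathcal A$ and a point $(x,t)$. Let $A$ be the smallest level at least $A_0$ such that $(x,t)\notin G_i^{A'}$ whenever $A\le A'<\bar A$. Set $q_i^{A_0}(x,t)=m_i^A(x,t)$.

Aggregate the floors by the rule of Step 2 at level $\bar A$. Each floor has region $\Omega$, width $1$, and prediction $q_i^{A_0}$ in place of $P_e$. Call the result $\hat\mu_i$, and put $\hat f_K=n^{-1}\sum_i\hat\mu_i$.

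The *tube estimator* is $\hat f=\sum_K\hat f_K$. Every integral in (2.2) is the integral of a step function. Given the filtered values in Step 1, a value of $\hat f$ can therefore be computed in $n^{C(d,k)}$ arithmetic operations.

## 3. Theoretical properties of the tube estimator

We first define the class of regression functions. Let $\boldsymbol\alpha,\boldsymbol\beta\in(0,\infty)^d$ be proportional vectors, and put

$$a=\Big(\sum_j1/\alpha_j\Big)^{-1},\qquad s=\Big(\sum_j1/\beta_j\Big)^{-1}.$$

In the isotropic case, $a=\alpha/d$ and $s=\beta/d$. Let $0<b\le1$, $1/b\le p\le\infty$, $b_0=b-1/p$ and $R\ge2$. For $\ell=1,1/2,1/4,\dots$, let $\mathcal I_\ell$ be the family of closed dyadic subintervals of $[0,1]$ of length $\ell$. Put

$$\omega(I)=\sup_x\sup_{u,u'\in I}|g(x,u)-g(x,u')|.$$

The class $\mathcal F$ consists of the functions (2.1) that satisfy the following conditions.

**(F1)** $\|g(\cdot,u)\|_{\boldsymbol\beta}\le R$ for all $u$.

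**(F2)** $\|\dot\tau(\cdot,u)\|_{\boldsymbol\alpha}\le R$ for all $u$, and $\dot\tau\ge1/R$.

**(F3)** $\big(\ell\sum_{I\in\mathcal I_\ell}\omega(I)^p\big)^{1/p}\le R\ell^b$ for all $\ell$, with the maximum when $p=\infty$.

Condition (F3) is a Besov-type condition based on the averaged modulus of Sendov and Popov (1988). For $p=\infty$ it describes $b$-Hölder templates. Smaller $p$ allows spikes, and $p=1/b$ allows jumps. The velocity needs no continuity in time.

Put $\gamma=\min\{2b,1+2b_0\}$, and recall $\varepsilon_n^2$ from (1.1).

**Theorem 3.1.** *Suppose that (N) holds and that $\alpha_j,\beta_j\le k+1$ for all $j$. For all sufficiently large $n$, uniformly over $P_X$ and the grids,*

$$\sup_{f^\circ\in\mathcal F}E\|\hat f-f^\circ\|^2\lesssim(\varepsilon_n^2+\Delta^\gamma)(\log n)^6.$$

The estimator uses none of $\boldsymbol\alpha,\boldsymbol\beta,b,p,r,R,\sigma$ or $P_X$. The next theorem shows that every term is necessary.

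**Theorem 3.2.** *Let $P_X$ be uniform. Let the curves be fully observed, or observed on the common equispaced grid with gap $\Delta$. For all sufficiently large $n$,*

$$\inf_{\tilde f}\ \sup_{f^\circ\in\mathcal F,\ \xi}E\|\tilde f-f^\circ\|^2\gtrsim\varepsilon_n^2+\Delta^\gamma.$$

*The infimum is over all estimators. The supremum may be restricted to i.i.d. continuous Gaussian errors that satisfy (N) and are independent of the predictors.*

Consider first fully observed curves with $p\ge2$, so that the fourth term of (1.1) is dominated by the third. For $r=0$, the third term is the composition rate $n^{-2ab/(2ab+1)}$. It improves polynomially for every $r>0$. For $r\ge b$ it equals $n^{-2ab}$, an error that persists without any noise. It is dominated by the second term exactly when

$$b+2a\min\{b,r\}\ge1.$$

Under this condition, a rough template has the same rate exponent as a smooth one. If also $a\ge s$, the exponent is that of scalar regression on $X$, and the unknown warp has no polynomial cost.

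Next take $b=p=1$, which covers piecewise Lipschitz templates with finitely many jumps. For every $r$,

$$\varepsilon_n^2\asymp n^{-2s/(2s+1)}+n^{-2a/(2a+1)}+n^{-a}.$$

Both warp terms are polynomially smaller than the scalar boundary rate $n^{-a/(a+1)}$.

Finally, we compare two standard families of methods. An estimator is *linear* if, given the predictors, it is a linear function of the observed curves. It is *cross-sectional* if its estimate of $f^\circ(\cdot,t)$ uses only $(X_i,Y_i(t))_{i\le n}$, in an arbitrary way.

**Theorem 3.3.** *Let $P_X$ be uniform, let $\Delta=0$, and let $n$ be sufficiently large.*

*(i) Every linear estimator has worst-case risk $\gtrsim n^{-2b/d}$ over $\mathcal F$, even when $\xi_i=0$.*

*(ii) Every cross-sectional estimator has worst-case risk $\gtrsim n^{-2ab/(2ab+1)}$ over $\mathcal F$, even when $\xi_i$ is an $N(0,\sigma^2)$ variable that is constant in time.*

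For example, take $d=10$, $\alpha_j=\beta_j=10$, $b=r=1/2$ and $p=\infty$. Ignoring logarithms, the rates compare as follows.

| Quantity | Rate |
|---|---|
| Minimax risk, attained by the tube estimator | $n^{-2/3}$ |
| Lower bound for cross-sectional estimators | $n^{-1/2}$ |
| Lower bound for linear estimators | $n^{-1/10}$ |
| Guarantee from anisotropic Besov smoothness of $f^\circ$ | $n^{-1/12}$ |

## 4. Discussion

The loss of coordinatewise smoothness caused by moving features is largely avoidable. The difficulty is governed by the smoothness of the amplitude along the warp, the smoothness of the warp, and the strength of the errors at the scale of each feature. Attaining the optimal exponent does not require registering the curves.

The results have several limits. The bounds differ by a logarithmic factor. The lower bound is a worst case over (N), and a particular error covariance may allow a faster rate. We assume proportional anisotropy, and we use smoothness in $x$ of the velocity, not only of the warp. The grid term is sharp for a common grid, but sparse random sampling may permit a smaller one. Finally, the running time is a polynomial of high degree, so the estimator is not a practical algorithm, and we report no experiments. Whether a trained network can attain (1.1) remains open.

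## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

Extend $f^\circ$, $g$ and $\dot\tau$ to even, 2-periodic functions of time, and extend $\tau$ by its defining integral. Then (2.1) holds for all real $u$. Put $f_K=\psi_K*f^\circ$, with convolution in time.

For $I\in\mathcal I_\ell$, let $I^*$ be its $C_*\ell$-neighbourhood, where the constant $C_*\ge R$ is fixed in Section A.3. Each $I^*$ is covered by boundedly many adjacent dyadic intervals of length $\ell$. Hence (F3) holds for $\omega(I^*)$ with a larger constant $R'$. Put $B_I=\max\{\ell^b,\omega(I^*)/R'\}$. Then

$$\ell^b\le B_I\le\ell^{b_0},\qquad \ell\sum_{I\in\mathcal I_\ell}(B_I/\ell^b)^p\le2.\tag{A.1}$$

When $p=\infty$, we have $B_I=\ell^b$, and we read $(B_I/\ell^b)^p$ as $1$.

Hölder's inequality for $p\ge2$, and the monotonicity of sequence norms for $p<2$, give $\ell\sum_IB_I^2\lesssim\ell^\gamma$. Substituting $t=\tau(x,u)$, we obtain

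$$\sup_x\int_0^1\sup_{|t'-t|\le\ell}|f^\circ(x,t')-f^\circ(x,t)|^2\,dt\lesssim\ell^\gamma.\tag{A.2}$$

This extends to all $\ell\in(0,1]$ by rounding up.

The proof rests on two lemmas. The first is an oracle inequality for Steps 2–4.

**Lemma A.1.** *Let $(X_i,Z_i)$ be independent, with $X_i\sim P_X$ and $Z_i(t)=\mu_i(X_i,t)+\zeta_i(t)$. Suppose that $|\mu_i|\le F$, and that each $\zeta_i(t)$ is $v$-sub-Gaussian given $X_i$, where $1/N\le v\le F$. Let $\mathcal C\subset\mathcal D$ be a deterministic family whose tubes cover $\Omega$, with $|P_e|_\infty\le F$. Put*

$$S_e=\sum_i\int_{T_e}(\mu_i-P_e)^2d\nu,\qquad \mathcal E=1+\sum_{e\in\mathcal C}\big\{S_e+w_e(|P_e|_\infty^2+v^2)\big\}.$$

*Then, for $n\ge n_0(F)$, we have $\sum_iE\|\hat\mu_i-\mu_i\|^2\lesssim\mathcal E(\log n)^3$.*

The second lemma supplies a good cover.

**Lemma A.2.** *For large $n$, every $f^\circ\in\mathcal F$ and every $K$, there is a family $\mathcal C\subset\mathcal D$ whose tubes cover $\Omega$ with multiplicity $\lesssim\log n$, such that $|P_e|_\infty\lesssim1$ and*

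$$\sum_{e\in\mathcal C}\Big\{\int_{T_e}(f_K-P_e)^2d\nu+\frac{w_e(|P_e|_\infty^2+K^{-2r})}{n}\Big\}\lesssim\varepsilon_n^2\log n.\tag{A.3}$$

*Proof of Theorem 3.1.* Fix $K$, and let $\mu_i$ and $\zeta_i$ be the results of applying Step 1 to the signal and to the error.

Linear interpolation preserves (N) with $3\sigma$ in place of $\sigma$. Within one grid interval this follows from $r\le1$, and a general increment splits into at most three pieces. For $K\ge2$, the filter $\psi_K$ has integral zero, $L^1$ norm at most $2$, and support in $[-2/K,2/K]$. Hence $\zeta_i(t)$ is $CK^{-r}$-sub-Gaussian for a constant $C\ge1$. This also holds for $K=1$.

We have $|\mu_i|\le2R$. By (A.2), interpolation changes the signal by $O(\Delta^\gamma)$ in squared norm. Rounding $t$ changes the filtered signal by $O(K/N)=O(1/n)$. Thus

$$\|\mu_i-f_K\|^2\lesssim\Delta^\gamma+n^{-2}.$$

For the cover of Lemma A.2, this gives $\mathcal E/n\lesssim(\varepsilon_n^2+\Delta^\gamma)\log n$. Lemma A.1 and Jensen's inequality yield

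$$E\|\hat f_K-f_K\|^2\lesssim(\varepsilon_n^2+\Delta^\gamma)(\log n)^4.$$

There are $O(\log n)$ bands, and $\sum_Kf_K=\varphi_{\bar K}*f^\circ$. Since $\bar K\ge n^a$, inequality (A.2) gives

$$\|\varphi_{\bar K}*f^\circ-f^\circ\|^2\lesssim n^{-a\gamma}\le\varepsilon_n^2.$$

The triangle inequality over the bands finishes the proof. ∎

### A.2. Proof of Lemma A.1

The functions $m_i^A$, $q_i^{A_0}$, $\hat\mu_i$ and the sets $G_i^A$ depend only on the first $i-1$ subjects.

In every use of (2.2), we have $|\phi_i|\le1$, and $D(x)$ has length at most $w$. So all weights stay positive. The inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, together with Cauchy–Schwarz, gives

$$\sum_i\int_{D(X_i)}(\phi_i-\phi_i^2/2)\,dt\le2w\log(W_{n+1}/W_1).\tag{A.4}$$

For large $n$, we can choose $A_0\in\mathcal A$ between $8v\sqrt{\log n}$ and $16v\sqrt{\log n}$, and we have $\bar A>F$. For $A\ge A_0$, the sub-Gaussian tail bound gives

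$$A^2\Pr(|\zeta_i(t)|>A/2\mid X_i)\lesssim v^2/n,\qquad E[(|\zeta_i(t)|-2A)_+\mid X_i]\lesssim v/n.\tag{A.5}$$

We proceed in four steps.

*(I) Local averages.* Fix $A\ge A_0$ and write $m_i=m_i^A$. By definition,

$$\sum_e(W_{e,i}/w_e)\mathbf 1_{D_e}(P_e-m_i)=0$$

at every point. Hence the total weight never changes, and $W_{e,n+1}\le|\mathcal D|$. The squared payoff is at most $(P_e-m_i)^2/(14A)^2$. So (A.4) gives

$$\sum_i\int_{D_e(X_i)}\Big\{(P_e-m_i)([Z_i]_{8A}-m_i)-\tfrac12(P_e-m_i)^2\Big\}dt\le392\,w_eA^2\log|\mathcal D|.$$

Let $\bar\mu_i(x,t)=E([Z_i(t)]_{8A}\mid X_i=x)$. Given $X_i$ and the earlier subjects, the integrand has mean $\frac12\{(m_i-\bar\mu_i)^2-(P_e-\bar\mu_i)^2\}$. Therefore

$$\sum_iE\int_{D_e}(m_i-\bar\mu_i)^2d\nu\le\sum_iE\int_{D_e}(P_e-\bar\mu_i)^2d\nu+784\,w_eA^2\log|\mathcal D|.\tag{A.6}$$

On $D_e$ we have $(|Z_i|-8A)_+\le|\mu_i-P_e|+(|\zeta_i|-2A)_+$. By (A.5), it follows that $|\bar\mu_i-\mu_i|\le|\mu_i-P_e|+O(v/n)$ there. Since $\nu(T_e)\le w_e$ and $v\le A$,

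$$\sum_iE\int_{D_e}(m_i^A-\mu_i)^2d\nu\lesssim S_e+w_eA^2\log n.\tag{A.7}$$

*(II) Errors about the signal size.* Fix $A\ge A_0$. For $D\subset\Omega$, let $L^\pm(D)$ be the sum over $i$ of the length of $\{t\in D(X_i):\phi_i^A(t)=\pm1\}$.

The function $\sum_e(V_{e,i}/w_e)\mathbf 1_{D_e'}$ is less than $1$ where $\phi_i^A=1$, and at least $1$ where $\phi_i^A=-1$. Summing the updates gives

$$0\le\sum_eV_{e,n+1}\le\frac1N+\frac{L^+(\Omega)-L^-(\Omega)}2.$$

Thus $L^-(\Omega)\le L^+(\Omega)+2/N$, and every $V_{e,n+1}$ is at most $n$. By (A.4),

$$L^+(D_e')\le3L^-(D_e')+Cw_e\log n.$$

Moreover, $D_e'$ is empty unless $|P_e|_\infty>3A$.

Every point counted by $L^-(D_e')$ or by $L^+(T_e\setminus D_e')$ satisfies $|Z_i-P_e|>A$. Let $U_e^A$ be the sum over $i$ of the length of $\{t\in T_e(X_i):|Z_i-P_e|>A\}$. At such a point, either $|\mu_i-P_e|>A/2$ or $|\zeta_i|>A/2$. So (A.5) gives

$$A^2EU_e^A\lesssim S_e+w_ev^2.\tag{A.8}$$

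Since the tubes of $\mathcal C$ cover $\Omega$,

$$L^+(\Omega)\lesssim\sum_{e\in\mathcal C}\big(U_e^A+w_e\mathbf 1\{|P_e|_\infty>3A\}\log n\big).$$

Combining these bounds, we obtain

$$A^2\sum_iE\int_0^1|\phi_i^A|\,dt\lesssim\mathcal E\log n.\tag{A.9}$$

*(III) The floor $A_0$.* Consider a point $(X_i,t)\in T_e$ with $e\in\mathcal C$. Write $P=P_e(X_i)$ and $q=q_i^{A_0}(X_i,t)$. Let $A$ be the level selected in Step 4, so that $|q|\le6A$. One of three cases occurs.

- Suppose $|P|\le6A$ and $A\le\max\{A_0,2|P|\}$. Then the point lies in the region $D_e$ of level $A$, and $q=m_i^A$.
- Suppose $|P|>6A$. Choose a level $A'\ge A$ with $6A'<|P|\le12A'$. Then $A'<\bar A$, so the point lies outside $G_i^{A'}$. Hence $\phi_i^{A'}=1$ or $|Z_i-P|>A'$.
- Suppose $A>\max\{A_0,2|P|\}$. Put $A'=A/2$. By the minimality of $A$, the point lies in $G_i^{A'}$. Since $|P|<A'$, we have $\phi_i^{A'}=-1$ or $|Z_i-P|>A'$.

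For the first case, sum (A.7) over $e\in\mathcal C$ and over the levels $A_0\le A\le\max\{A_0,2|P_e|_\infty\}$. The total is $O(\mathcal E\log^2n)$.

In the other two cases, $A'\ge A_0$ and $|q-P|\le18A'$. Hence

$$(q-\mu_i)^2\lesssim(P-\mu_i)^2+\sum_{A'\ge A_0}A'^2\big(|\phi_i^{A'}|+\mathbf 1\{|Z_i-P|>A'\}\big).$$

Assign each point to one tube containing it, integrate, and apply (A.8) and (A.9) at each of the $O(\log n)$ levels. Altogether,

$$\sum_iE\|q_i^{A_0}-\mu_i\|^2\lesssim\mathcal E\log^2n.$$

*(IV) Aggregation of the floors.* The derivation of (A.6) remains valid for predictions that depend on $t$ and on earlier subjects. Apply it at level $\bar A$, with region $\Omega$, width $1$ and $|\mathcal A|$ weights. At this level, (A.5) gives $|\bar\mu_i-\mu_i|\lesssim1/n$. Therefore

$$\sum_iE\|\hat\mu_i-\mu_i\|^2\lesssim\sum_iE\|q_i^{A_0}-\mu_i\|^2+\bar A^2\log|\mathcal A|+1\lesssim\mathcal E\log^3n.\qquad∎$$

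### A.3. Proof of Lemma A.2

Put $s_*=\min\{s,a\}$ and $\theta=1/(2a+1)$.

*(I) Polynomial approximation.* For $M\ge1$, let $\mathcal Q_M$ be the partition of $[0,1]^d$ into dyadic rectangles whose $j$th side lies in $(\frac12M^{-s/\beta_j},M^{-s/\beta_j}]$. Then $M\le|\mathcal Q_M|\le2^dM$.

Let $\Pi_j$ denote interpolation of degree $k$ in $x_j$ on one such rectangle. These operators are bounded in the sup norm, and

$$\mathrm{Id}-\Pi_1\cdots\Pi_d=\sum_j\Pi_1\cdots\Pi_{j-1}(\mathrm{Id}-\Pi_j).$$

Suppose that $\|\phi\|_{c\boldsymbol\beta}\lesssim1$, with all $c\beta_j\le k+1$. By the univariate Taylor theorem, the interpolation error is $O(M^{-cs})$. For $M\le n$, rounding the nodal values to $\mathbb G$ preserves this bound. The rounded interpolant is $O(\sup|\phi|+1/N)$ on the rectangle.

*(II) Filtering preserves smoothness along the warp.* A change of variables gives

$$f_K(x,\tau(x,u))=\int\psi_K\big(\tau(x,u)-\tau(x,u')\big)\,g(x,u')\,\dot\tau(x,u')\,du'.$$

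The integrand vanishes unless $|u-u'|\le2R/K$. In that range, (F2) gives

$$\|K\{\tau(\cdot,u)-\tau(\cdot,u')\}\|_{\boldsymbol\alpha}\le2R^2.$$

Now $\psi_K=K\psi(K\,\cdot)$, where $\psi$ is one of two fixed smooth functions. Bounded sets in univariate Hölder spaces stay bounded under products and under composition with $\psi$. So the integrand has norm $O(K)$ with smoothness vector $\min\{\boldsymbol\alpha,\boldsymbol\beta\}=(s_*/s)\boldsymbol\beta$. Integrating over $u'$, we obtain

$$\sup_{K,u}\|f_K(\cdot,\tau(\cdot,u))\|_{(s_*/s)\boldsymbol\beta}\lesssim1.\tag{A.10}$$

*(III) Tubes attached to an interval.* Let $I\in\mathcal I_\ell$ with $\ell\ge1/K$, and let $1\le M\le n$ satisfy $M^{-a}\le2\ell$. Take a maximal $M^{-a}$-separated set of points $u\in I$. It has $O(\ell M^a)$ elements.

For each such $u$ and each $Q\in\mathcal Q_M$, let $H_e$ be the rounded interpolant of $\tau(\cdot,u)$ on $Q$. Take $w_e$ to be a sufficiently large constant multiple of $M^{-a}$, rounded up. By (I) and (F2), these tubes cover $\{(x,\tau(x,u')):u'\in I\}$. They satisfy

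$$\sum_e\nu(T_e)\lesssim\ell,\qquad\sum_ew_e\lesssim\ell M.$$

On a tube attached to $u$, we have $|t-\tau(x,u)|\le C_1M^{-a}$, where $C_1$ does not depend on $C_*$. Set $C_*=R(2C_1+2)$. The tubes attached to $I$ have bounded overlap and lie in the image of $I^*$ under the warp. Thus the tubes attached to all intervals of one length have bounded overlap, even if $M$ varies with $I$.

Whenever $|t-\tau(x,u)|\le C_1M^{-a}$, the convolution defining $f_K(x,t)$ involves only values $g(x,u')$ with $u'\in I^*$. For $K\ge2$, both $\psi_K$ and $\psi_K'$ have integral zero. Hence, at these points,

$$|f_K|\lesssim B_I,\qquad|\partial_tf_K|\lesssim KB_I.\tag{A.11}$$

This also holds for $K=1$, since then $B_I=1$.

We use two choices of $P_e$. With $P_e=0$, the contribution of these tubes to (A.3) is

$$\lesssim\ell\,\{B_I^2+\ell^{2r}M/n\}.\tag{A.12}$$

When $\ell=1/K$, we may instead let $P_e$ be the rounded interpolant of $f_K(\cdot,\tau(\cdot,u))$. Then $|P_e|_\infty\lesssim B_I$, because $B_I\ge1/N$. By (A.10) and (A.11), the contribution is

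$$\lesssim\ell\,\big\{M^{-2s_*}+(B_I/\ell)^2M^{-2a}+(B_I^2+\ell^{2r})M/n\big\}.\tag{A.13}$$

*(IV) Choice of the intervals.* For $I\in\mathcal I_\ell$, define

$$\kappa_I=\frac{\ell^{-1/a}}n\max\Big\{1,\frac{\ell^{2r}}{B_I^2}\Big\},\qquad\Gamma_I=B_I^2\min\{1,\kappa_I\}^{1-\theta}.$$

Call $I$ *visible* if $\kappa_I\le1$. The interval $[0,1]$ is visible. Starting from it, repeatedly bisect each visible interval longer than $1/K$. The resulting intervals cover $[0,1]$ and are of two kinds.

The first kind is an invisible $I$ with a visible parent $I'$. Use (A.12) with $M=(2\ell)^{-1/a}$, which is at most $n$ because $I'$ is visible. We have

$$B_I^2=\Gamma_I,\qquad\ell^{2r}M/n\le B_{I'}^2\kappa_{I'}\le\Gamma_{I'}.$$

So the contribution is $O(\ell\Gamma_I+\ell\Gamma_{I'})$.

The second kind is a visible $I$ of length $1/K$. Put $M_I=\ell^{-1/a}\kappa_I^{-\theta}$, so that $\ell^{-1/a}\le M_I\le n$. Since $2a\theta=1-\theta$,

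$$(B_I/\ell)^2M_I^{-2a}=\max\{B_I^2,\ell^{2r}\}M_I/n=\Gamma_I.$$

Use (A.13) with $M=\max\{M_I,n^{1/(2s_*+1)}\}$. The contribution is $O(\ell\Gamma_I+\ell\,n^{-2s_*/(2s_*+1)})$.

Only $O(\log n)$ lengths occur, which gives the stated multiplicity. Also, $n^{-2s_*/(2s_*+1)}\le\varepsilon_n^2$. It remains to show that $\ell\sum_{I\in\mathcal I_\ell}\Gamma_I\lesssim\varepsilon_n^2$ for each $\ell$. By (A.1), it suffices to prove

$$\Gamma_I\le\varepsilon_n^2\,(B_I/\ell^b)^p.\tag{A.14}$$

*(V) Proof of (A.14).* Write $B_I=\ell^\lambda$ with $\lambda\in[b_0,b]$. Put

$$L(\lambda)=2\lambda+p(b-\lambda),\qquad J(\lambda)=1+2a(\lambda-r)_+,$$

with $L=2b$ when $p=\infty$. Then

$$\Gamma_I\,(B_I/\ell^b)^{-p}=\ell^{L}\min\{1,\ell^{-J/a}/n\}^{1-\theta}.$$

For fixed $\lambda$, the right side increases in $\ell$ on $(0,n^{-a/J}]$ and is monotone on $[n^{-a/J},1]$. It is therefore at most $\max\{n^{-aL/J},n^{-2a/(2a+1)}\}$.

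Let $\eta$ be the smaller of the values of $aL/J$ at $b_0$ and at $b$. The function $aL-\eta J$ is concave and nonnegative at both endpoints. Hence $aL/J\ge\eta$ on $[b_0,b]$. Finally, $n^{-\eta}$ is the third or the fourth term of (1.1). This proves (A.14). ∎

### A.4. Proof of Theorem 3.2

It suffices to obtain each term separately. For the terms of $\varepsilon_n^2$, we may give the estimator the complete curves. Throughout, $c_0>0$ is a sufficiently small constant.

*(I) Templates.* Fix a nonzero $\chi\in C_c^\infty(1/4,3/4)$. For an integer $K\ge1$ and a set $\mathcal L\subset\{0,\dots,K-1\}$, put

$$g_0(u)=c_0K^{-\lambda}\sum_{l\in\mathcal L}\chi(Ku-l).$$

In the *dense* case, $\lambda=b$ and $|\mathcal L|\asymp K$. Then $g_0$ is $b$-Hölder with constant $O(c_0)$, so (F3) holds.

In the *sparse* case, $\lambda=b_0$ and $|\mathcal L|=1$. The left side of (F3) is $O(c_0K^{1-b}\ell)$ for $\ell\le1/K$, and $O(c_0\ell^{1/p}K^{-b_0})$ for $\ell\ge1/K$. Both are $O(c_0\ell^b)$, so (F3) holds again.

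The squared norm of $g_0$ has order $K^{-2b}$ in the dense case and $K^{-1-2b_0}$ in the sparse case. For $K=1/\Delta$, both templates vanish on the grid. With the identity warp, they cannot be distinguished from zero. This gives the term $\Delta^\gamma$.

*(II) Warps and errors.* From now on, $K$ is a multiple of $4$ and $\mathcal L\subset[K/4,3K/4)$. Put $\rho(u)=\min\{4u,1,4(1-u)\}$. If $\|h\|_{\boldsymbol\alpha}\le1/8$, then

$$\tau(x,u)=u+h(x)\rho(u)\tag{A.15}$$

satisfies (F2). With the template $g_0$, it gives $f^\circ(x,t)=g_0(t-h(x))$.

Let $\Xi(y)=\sum_{j\ge1}j^{-2}\epsilon_j\sin(\pi jy)$ on $[0,1]$ and $\Xi=0$ elsewhere, with independent standard normal $\epsilon_j$. Define

$$\xi(t)=c_0K^{-r}\sum_{l\in\mathcal L}\Xi(Kt-l),$$

using the same $\Xi$ for every $l$. This process is continuous. Its increments have standard deviation $O(c_0K^{-r}\min\{1,K|t-t'|\})$, and it vanishes at $0$, so (N) holds.

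For $\phi\in C_c^\infty(0,1)$, expand $\phi$ in the sine basis. The function $\sum_{l\in\mathcal L}\phi(Kt-l)$ then has Cameron–Martin norm $O(K^r\|\phi''\|_{L^2})$ with respect to $\xi$. Recall that a Gaussian law and its shift by a vector of Cameron–Martin norm $\delta$ have Hellinger affinity $e^{-\delta^2/8}$.

*(III) Assouad's argument.* For $Q\in\mathcal Q_M$, let $\Phi_Q$ be a fixed nonzero smooth bump with values in $[0,1]$, rescaled to the interior of $Q$. For $z\in\{0,1\}^{\mathcal Q_M}$, put $h_z=\sum_Qz_Q\Phi_Q$. Then $\|h_z\|_{\boldsymbol\beta}\lesssim M^s$ and $\|h_z\|_{\boldsymbol\alpha}\lesssim M^a$.

Suppose that $f_z$ depends on $z$, over $Q\times[0,1]$, only through $z_Q$. Suppose also that changing $z_Q$ shifts each curve by at most $\delta$ in Cameron–Martin norm. The sample laws of two neighbouring $z$ then have affinity at least $(1-\min\{1,\delta^2\}/M)^n$. This is bounded away from zero if

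$$M\ge2,\qquad n\min\{1,\delta^2\}\lesssim M.\tag{A.16}$$

Two laws with affinity $\varrho$ satisfy $\int\min\{dP,dP'\}\ge\varrho^2/2$ (Tsybakov, 2009, Lemma 2.3). So the two risks on $Q\times[0,1]$ sum to at least $\varrho^2\|f_z-f_{z'}\|^2/4$. Summing over $Q$ and averaging over $z$, we obtain under (A.16)

$$\operatorname{ave}_zE_z\|\tilde f-f_z\|^2\gtrsim\|f_{\mathbf 1}-f_{\mathbf 0}\|^2.\tag{A.17}$$

*(IV) The four terms.* First take $K=4$, the identity warp, and $f_z=M^{-s}h_z(x)g_0(t)$. Then $\delta\lesssim M^{-s}$. The choice $M=n^{1/(2s+1)}$ gives the first term of (1.1).

For the other terms, take

$$f_z(x,t)=g_0\big(t-c_0M^{-a}h_z(x)\big),\qquad K\le M^a.$$

Each bump stays inside its own interval $[l/K,(l+1)/K]$. For $|y|\le1/4$, we have $\|\chi(\cdot-y)-\chi\|_{L^2}\asymp|y|$ and $\|\chi''(\cdot-y)-\chi''\|_{L^2}\lesssim|y|$. Consequently,

$$\delta\lesssim K^{r-\lambda}\,KM^{-a},\qquad\|f_{\mathbf 1}-f_{\mathbf 0}\|^2\asymp K^{-2\lambda}\frac{|\mathcal L|}K(KM^{-a})^2.$$

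The choice $K=4$ and $M=n^{1/(2a+1)}$ gives the second term.

Finally, take $K=4\lceil n^{a/(1+2a(\lambda-r)_+)}\rceil$ and $M=K^{1/a}$. Then

$$n\min\{1,\delta^2\}\lesssim nK^{-2(\lambda-r)_+}\le M,$$

so (A.16) holds. The bound (A.17) has order $K^{-2b}$ in the dense case and $K^{-1-2b_0}$ in the sparse case. These are the third and fourth terms. ∎

### A.5. Proof of Theorem 3.3

*(i)* Let $L=\lceil(4n)^{1/d}\rceil$ and $K=CL$, with a large constant $C$. Fix a nonzero $\chi_1\in C_c^\infty(3/8,5/8)$. For $j\in\{1,\dots,L\}^d$, put

$$f_j(x,t)=c_0K^{-b}\chi_1(t)\cos\{2\pi(Kt-j\cdot x)\}.$$

Use the warp (A.15) with $h(x)=j\cdot x/K$. The template is then $c_0K^{-b}\chi_1(u+h(x))\cos(2\pi Ku)$. It satisfies (F1) and is $b$-Hölder in $u$, so $f_j\in\mathcal F$.

The $f_j$ are orthogonal and have a common squared norm of order $K^{-2b}$. Every observed curve lies in the span of $\chi_1(t)\cos(2\pi Kt)$ and $\chi_1(t)\sin(2\pi Kt)$. Given the predictors, the outputs of a linear estimator therefore lie in one space of dimension at most $2n$. By Bessel's inequality, their squared error averaged over $j$ is at least

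$$(1-2n/L^d)\|f_j\|^2\gtrsim n^{-2b/d}.$$

*(ii)* Use the dense family $f_z$ of Section A.4, with $K=4\lceil n^{a/(1+2ab)}\rceil$ and $M=K^{1/a}$. At a fixed $t$, changing $z_Q$ shifts an $N(0,\sigma^2)$ observation by $O(K^{-b})$. Since $nK^{-2b}\le M$, condition (A.16) holds for the data at time $t$. Apply (A.17) to the sections $f_z(\cdot,t)$ and integrate over $t$. The average risk is $\gtrsim K^{-2b}\asymp n^{-2ab/(2ab+1)}$. ∎

## References

Arias-Castro, E., Donoho, D. L. and Huo, X. (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Ann. Statist.* 34.

Baby, D., Zhao, X. and Wang, Y.-X. (2021). An optimal reduction of TV-denoising to adaptive online learning. *AISTATS*.

Berger, M. and Holzmann, H. (2025). Smooth and rough paths in mean derivative estimation for functional data. arXiv:2503.24066.

Bigot, J. and Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. *Ann. Statist.* 38.

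Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* 39.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Mach. Learn.* 66.

Chatterjee, S. and Goswami, S. (2023). Spatially adaptive online prediction of piecewise regular functions. *ALT*.

Freund, Y., Schapire, R. E., Singer, Y. and Warmuth, M. K. (1997). Using and combining predictors that specialize. *STOC*.

Gervini, D. (2015). Warped functional regression. *Biometrika* 102.

Hadjipantelis, P. Z., Aston, J. A. D., Müller, H.-G. and Evans, J. P. (2015). Unifying amplitude and phase analysis: A compositional data approach to functional multivariate mixed-effects modeling of Mandarin Chinese. *J. Amer. Statist. Assoc.* 110.

Imaizumi, M. and Fukumizu, K. (2019). Deep neural networks learn non-smooth functions effectively. *AISTATS*.

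Johnstone, I. M. and Silverman, B. W. (1997). Wavelet threshold estimators for data with correlated noise. *J. R. Stat. Soc. B* 59.

Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. *Ann. Statist.* 37.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Le Pennec, E. and Mallat, S. (2005). Sparse geometric image representations with bandelets. *IEEE Trans. Image Process.* 14.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Mach. Learn.* 2.

Marron, J. S., Ramsay, J. O., Sangalli, L. M. and Srivastava, A. (2015). Functional data analysis of amplitude and phase variation. *Statist. Sci.* 30.

Ramsay, J. O. and Li, X. (1998). Curve registration. *J. R. Stat. Soc. B* 60.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

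Sendov, B. and Popov, V. A. (1988). *The Averaged Moduli of Smoothness*. Wiley.

Suzuki, T. and Nitanda, A. (2021). Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. *NeurIPS*.

Takeshita, K. and Terada, Y. (2025). Nonparametric function-on-scalar regression using deep neural networks. arXiv:2503.23935.

Tosh, C. and Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
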